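\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}

\newcommand{\ICTT}{\textsf{ICTT}}
\newcommand{\elab}{\mathsf{elab}}
\newcommand{\fv}{\mathsf{fv}}
\newcommand{\Prv}{\mathsf{Pr}}
\newcommand{\me}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}
\newcommand{\trk}{\mathrel{\triangleleft}}
\newcommand{\st}[3]{\langle #1;#2\mid #3\rangle}
\newcommand{\cL}{\mathcal L}
\newcommand{\case}[1]{\par\smallskip\noindent\underline{#1}:\ }

\title{Standard Models:\\[0.4em]
{\large Intensional Kripke Semantics with Full Function Spaces\\
and Completeness for Simply Typed $\lambda$Prolog}}
\author{Claude}
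\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Amato, DeMarco and Lipton proved resolution on higher-order hereditary Harrop formulas (HOHH), the logic of simply typed $\lambda$Prolog, complete for uniform algebras. These are general models in Henkin's sense, and the canonical one consists of terms. We prove soundness and completeness for \emph{standard} Kripke models of the whole intuitionistic theory of types. In these models function types contain all natural functions, and every Kripke predicate is the extension of an element. Propositions are intensional, as they are in $\lambda$Prolog. One such model on the binary tree serves for all finite programs, and a tree-like frame yields completeness exactly when it contains a copy of the binary tree. For the definitional fragment, where data contain no propositions and clause heads do not match on predicates, the models can be taken truth-functional, and the same criterion holds for all frames. Standard consequence ceases to be recursively enumerable if one allows flexible heads, allows non-positive arguments, or imposes truth-functionality on all of HOHH.
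\end{abstract}

\section{Preface}

The language $\lambda$Prolog rests on the higher-order hereditary Harrop formulas (HOHH) of Miller, Nadathur, Pfenning and Scedrov \cite{uniform}. They form a part of \ICTT, the intuitionistic form of Church's theory of types, in which proofs can be found by goal-directed search. Goals may contain implications and universal quantifiers, data may be $\lambda$-terms of any type, and variables may range over predicates.

Several model theories are available. Miller gave Kripke models whose worlds are programs, first for a first-order fragment \cite{modules} and then for $\lambda$-terms without predicate quantification \cite{abstract}. DeMarco and Lipton \cite{DL} treated \ICTT\ itself, and Lipton and Nieva \cite{LN} gave a Kripke semantics for HOHH with constraints. Our starting point is the work of Amato, DeMarco and Lipton \cite{ADL}. Their main theorem is that resolution for HOHH is sound and complete for \emph{uniform algebras}, and that a single valuation on terms, obtained as a least fixed point, validates exactly the successful queries.

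These are general semantics in the sense of Henkin \cite{henkin}: a function type need only contain enough functions to interpret the terms. Completeness then says that a goal succeeds if it is true even in models with very few functions and predicates. It leaves open whether a goal can be true when its variables range over \emph{all} functions and predicates, and still fail.

For Horn clauses there is an answer. Following the extensional approach of Wadge and his collaborators \cite{wadge,CHRW}, Ong and Wagner \cite{OW} proved a resolution system complete for the classical standard semantics. Their clauses may contain constraints from a background theory, which we do not treat. On the other hand their data are first-order, the arguments of a head are distinct variables, and goals contain neither implication nor universal quantification. We know of no earlier theorem of this kind for HOHH.

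We prove that resolution for all of HOHH is complete for \emph{standard Kripke models}. These interpret the whole of \ICTT, with the usual forcing clauses, full function spaces, and a name for every Kripke predicate. As in \cite{ADL}, distinct propositions may have the same truth value. The results are as follows.
\begin{enumerate}
\item A goal succeeds from a program if and only if it follows from the program in all standard models on the binary tree. A single model suffices for all finite programs (Theorem~\ref{thm:canonical} and Corollary~\ref{cor:complete}). The equivalence also covers infinite programs, and predicates made local by a universal goal.
\item Resolution is complete for the standard models on a given tree-like frame if and only if the binary tree embeds in that frame (Theorem~\ref{thm:frames}).
\item For \emph{definitional} programs and goals, propositions can be identified with truth values. The frames on which this gives completeness are, among all posets, exactly those in which the binary tree embeds (Theorems~\ref{thm:ext} and~\ref{thm:frames}).
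\item Standard consequence is $\Pi^0_2$-hard on every frame if heads may be flexible, if arguments may be non-positive, or if propositions are identified with truth values for all of HOHH (Theorem~\ref{thm:hard}).
\end{enumerate}
By the last item, \ICTT\ is itself incomplete for standard models. So the first item cannot be obtained by combining a completeness theorem for \ICTT\ with the completeness of uniform proofs. Our metatheory is classical, and we do not consider polymorphism.

\paragraph{Terms, truth values and full function spaces}
Several ingredients of the proof are borrowed. Presheaves of terms under substitution have full function spaces by the Yoneda lemma, as used by Scott \cite{scott} and Hofmann \cite{hofmann}; see Awodey and Rabe \cite{AR} for embeddings over posets. Lemma~\ref{lem:full} is a version of this fact on a tree. Our propositions are pairs of a term and a truth value, like the V-complexes of Takahashi and Andrews \cite{takahashi,andrews}, but with only an upper bound on the truth value. Giving implications the term $\top$ is the semantic form of the positive translation of \cite{NM,uniform}. The maps between terms and elements follow the pattern of normalization by evaluation \cite{BS}.

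In a V-complex model one keeps only those functions that are tracked by a term. The main new step is that, on a suitably labelled tree, \emph{every} function is tracked by a term, so that nothing has to be left out (Lemmas~\ref{lem:indiff} and~\ref{lem:trace}). The reason is that a function into terms cannot depend on a truth value. This is akin to the uniformity principle of intuitionistic mathematics \cite{TvD}.

\section{Syntax of the Logic and of Programs}

\subsection{Terms, Programs and Goals}

Types are built by $\to$ from countably many base types, among them $\iota$ and $o$. The logical constants are $\top,\bot,\wedge,\vee,\supset$, and $\Sigma_\alpha,\Pi_\alpha$ of type $(\alpha\to o)\to o$. We write $\exists x.F$ for $\Sigma\lambda x.F$ and $\forall x.F$ for $\Pi\lambda x.F$. The word \emph{constant}, unqualified, means a non-logical constant. For every type and every \emph{level} $i\in\mathbb N$ there is a countably infinite supply of constants and of variables. An expression has level at most $i$ if all its constants and free variables do.

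Terms are identified up to $\alpha\beta\eta$-conversion and written in $\eta$-long $\beta$-normal form. Size and occurrences refer to that form. A \emph{formula} is a term of type $o$. The calculus \ICTT\ is Gentzen's LJ for these formulas, with arbitrary terms as witnesses and with fresh constants in $\forall_R$ and $\exists_L$ \cite[Figure~1]{ADL}. We allow cut.

A term is \emph{positive} if it contains neither $\bot$ nor $\supset$. This is the convention of \cite{uniform}; in \cite{ADL} the constants $\Pi_\alpha$ are excluded too. Everything below holds for either convention, and we fix one. An \emph{atom} $A$ is a formula $h\,t_1\cdots t_n$, where $h$ is a constant or variable and the $t_j$ are positive. It is \emph{rigid}, written $A_r$, if $h$ is a constant, and \emph{flexible} otherwise.

\begin{defn}\label{def:hohh}
Program formulas $D$ and goals $G$ are generated by
\begin{align*}
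D&::=A_r\mid G\supset A_r\mid D\wedge D\mid\forall x.D,\\
G&::=\top\mid A\mid G\wedge G\mid G\vee G\mid\exists x.G\mid D\supset G\mid\forall x.G.
\end{align*}
We read the last production liberally: $\forall x.G$ is a goal whenever $G[c/x]$ is a goal for a constant $c$. The choice of $c$ is immaterial. The \emph{components} of $\forall x.G$ are the goals $G[c/x]$, and those of the other compound goals are their immediate subformulas.

A \emph{program} is a possibly infinite set of program formulas, of bounded level, all but finitely many of which are closed.
\end{defn}

The liberal reading admits goals such as $\forall p\,(p\,c\supset p\,d)$, as in the extended language of \cite[Chapter~5]{MN}. It includes the language of \cite[Definition~2.3]{ADL}.

A \emph{replacement} is a type-preserving map of finite support that sends variables to positive terms and constants to constants. It acts on terms simultaneously and without capture. A \emph{substitution} is a replacement that fixes all constants. By induction on size, every positive formula is a goal, and goals and program formulas are closed under replacements.

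\begin{defn}
The \emph{clauses} of a program formula are given by
\begin{gather*}
\elab(A_r)=\{\top\supset A_r\},\qquad \elab(G\supset A_r)=\{G\supset A_r\},\\
\elab(D_1\wedge D_2)=\elab(D_1)\cup\elab(D_2),\qquad
\elab(\forall x.D)=\{\forall x.K: K\in\elab(D)\}.
\end{gather*}
Put $\elab(P)=\bigcup_{D\in P}\elab(D)$. Let $[P]$ be the set of all $(G\supset A)[\vec t/\vec x]$ with $\forall\vec x(G\supset A)\in\elab(P)$ and $\vec t$ positive.
\end{defn}

Since heads are rigid, $\elab(D\xi)=\elab(D)\xi$ for every replacement $\xi$. Hence
\begin{equation}\label{eq:inst}
[P]\xi\subseteq[P\xi].
\end{equation}

\subsection{Deduction}

We write $P\vdash G$ for the relation generated by the following goal-directed rules.
\begin{gather*}
\frac{}{P\vdash\top}\qquad
\frac{P\vdash G_1\quad P\vdash G_2}{P\vdash G_1\wedge G_2}\qquad
\frac{P\vdash G_j}{P\vdash G_1\vee G_2}\qquad
\frac{P\cup\{D\}\vdash G}{P\vdash D\supset G}\\[1ex]
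\frac{P\vdash G[t/x]}{P\vdash\exists x.G}\qquad
\frac{P\vdash G[c/x]}{P\vdash\forall x.G}\qquad
\frac{P\vdash G}{P\vdash A}\ \ (G\supset A)\in[P]
\end{gather*}
Here $t$ is positive, and $c$ is a constant that does not occur in the conclusion. Such constants exist because programs have bounded level. The last rule is \emph{backchaining}.

\begin{lem}\label{lem:repl}
Suppose $P\vdash G$.
\begin{enumerate}
\item If $\xi$ is a replacement and $P'\supseteq P\xi$ is a program, then $P'\vdash G\xi$, by a derivation of no greater height.
\item $P'\vdash G$ for some finite $P'\subseteq P$.
\end{enumerate}
\end{lem}
\begin{proof}
We prove (1) by induction on the derivation. Backchaining is preserved by \eqref{eq:inst}. If the last step infers $P\vdash\forall x.G$ from $P\vdash G[c/x]$, choose $c'$ absent from $P'$ and $(\forall x.G)\xi$, and let $\xi'$ be $\xi$ modified to send $c$ to $c'$. Then $P\xi'=P\xi$ and $G[c/x]\xi'=(G\xi)[c'/x]$, so the induction hypothesis for $\xi'$ gives the required premiss. The other cases are immediate. Part (2) is another induction, using (1) to enlarge the finite sets obtained for the premisses.
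\end{proof}

The resolution system RES(t) of \cite{ADL} rewrites vectors of states $\st iPG$. The Appendix recalls its rules and proves the following expected fact for the present language.

\begin{lem}\label{lem:res}
Let $P$ and $G$ have level at most $i$.
\begin{enumerate}
\item If $\st iPG$ has a successful resolution with computed answer $\theta$, then $P\theta\vdash G\theta$.
\item If $P\vdash G$, then $\st iPG$ has a successful resolution whose computed answer is the identity.
\end{enumerate}
\end{lem}

We therefore work with $\vdash$ from now on.

\section{Semantics}

\subsection{Obstacles to a Standard Semantics}\label{sec:obstacles}

\paragraph{Definition by cases}
Let $c,d$ be distinct constants of type $\iota$, and consider the program and goal
\begin{equation}\label{eq:swap}
\{p\,c,\ q\,d\},\qquad \exists F_{\iota\to\iota}\,\bigl(p\,(F d)\wedge q\,(F c)\bigr).
\end{equation}
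A solution $\lambda x.r$ would satisfy $r[d/x]=c$, so that $r=c$, and also $r[c/x]=d$. Thus the goal fails. But some set-theoretic function exchanges the values of $c$ and $d$. So the goal follows from the program in every classical standard model, and in every uniform algebra whose carriers of type $\iota\to\iota$ contain all functions. The theorem of \cite{ADL} therefore cannot be strengthened merely by asking for full carriers. We use Kripke function spaces, in which a function must respect identifications made at later worlds.

\paragraph{Truth-functionality}
The goal $f(p\wedge p)$ fails from the program $\{f\,p\}$. For this reason \cite{ADL} keeps the carrier of propositions apart from the object of truth values, and so do we. We require, however, that every truth value have a name.

\paragraph{Impredicativity}
An instance of a higher-order formula may be larger than the formula. In a standard model, moreover, a quantifier ranges over elements that no term denotes. Our inductions on formulas keep these elements in an environment, and relate each of them to a positive term that can take its place in a derivation.

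\subsection{Kripke Sets}

A \emph{frame} is a nonempty poset $W$ of \emph{worlds}. Put $\up w=\{u:u\ge w\}$. A \emph{Kripke set} $Y$ is a functor from $W$ to sets. We write $a|_u$ for the image of $a\in Y(w)$ in $Y(u)$; these transition maps need not be injective. A family of maps is \emph{natural} if it commutes with them, and a relation is \emph{persistent} if it is preserved by them. A \emph{global element} is a compatible choice of one element at every world.

The \emph{full function space} and the Kripke set of \emph{truth values} are
\begin{align*}
(Y\Rightarrow Z)(w)&=\{\text{natural families }(f_u:Y(u)\to Z(u))_{u\ge w}\},\\
\Omega(w)&=\{\text{upward closed subsets of }\up w\}.
\end{align*}
In both cases the transition to $u$ is restriction to $\up u$. These are the exponential and the subobject classifier of the topos $\mathbf{Set}^W$. We write $f\,a$ for $f_u(a)$ when $a\in Y(u)$. For $U,V\in\Omega(w)$ the Heyting implication is $U\to V=\{u\ge w:U\cap\up u\subseteq V\}$.

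\subsection{Standard Models}

\begin{defn}\label{def:model}
A \emph{standard model} $M$ on $W$ consists of Kripke sets $M_\alpha$ with
\[
M_{\alpha\to\beta}=M_\alpha\Rightarrow M_\beta,
\]
a global element $\me c$ of the appropriate $M_\alpha$ for every logical or non-logical constant $c$, and a natural map $\nu:M_o\to\Omega$ that has a natural right inverse. For $m\in M_o(w)$ we write $w\Vdash m$ if $w\in\nu(m)$. Omitting brackets on logical constants, we require, for $m,n\in M_o(w)$ and $f\in M_{\alpha\to o}(w)$,
\begin{gather}
\nu(\top)=\up w,\qquad \nu(\bot)=\varnothing,\qquad \nu(m\supset n)=\nu(m)\to\nu(n),\notag\\
\nu(m\wedge n)=\nu(m)\cap\nu(n),\qquad \nu(m\vee n)=\nu(m)\cup\nu(n),\notag\\
\nu(\Sigma f)=\{u\ge w: u\Vdash f\,a\text{ for some }a\in M_\alpha(u)\},\label{eq:sigma}\\
\nu(\Pi f)=\{u\ge w: v\Vdash f\,a\text{ for all }v\ge u\text{ and }a\in M_\alpha(v)\}.\label{eq:pi}
\end{gather}
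The model is \emph{truth-functional} if $M_o=\Omega$ and $\nu$ is the identity.
\end{defn}

The right inverse of $\nu$ expresses full comprehension. A persistent relation on $M_{\alpha_1}\times\dots\times M_{\alpha_n}$ is a natural map into $\Omega$, so it lifts to $M_o$ and is the extension of an element of type $\alpha_1\to\dots\to\alpha_n\to o$. Truth-functional standard models are the usual interpretations of higher-order logic in $\mathbf{Set}^W$. On a one-point frame they are the classical standard models.

An \emph{environment} $\rho$ at $w$ assigns elements at $w$ to finitely many variables, always including the free variables under discussion. Terms are interpreted as in any Kripke $\lambda$-model \cite{MM}: constants by their global elements, and
\[
\me x\rho=\rho(x),\qquad \me{t\,s}\rho=(\me t\rho)(\me s\rho),\qquad
(\me{\lambda x.t}\rho)_u(a)=\me t(\rho|_u[x\mapsto a]).
\]
The interpretation is natural, respects $\beta\eta$-conversion, and satisfies $\me{t[s/x]}\rho=\me t(\rho[x\mapsto\me s\rho])$. We write $w\Vdash_\rho F$ for $w\Vdash\me F\rho$. A formula $F$ \emph{follows from} a set $\Gamma$ in $M$ if $w\Vdash_\rho F$ whenever $w\Vdash_\rho\Gamma$. Resolution is \emph{complete} for a class of models if $P\vdash G$ whenever $G$ follows from $P$ in all of them.

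\subsection{Soundness}

\begin{thm}\label{thm:sound}
If $F$ is provable from $\Gamma$ in \ICTT, then it follows from $\Gamma$ in every standard model. If $P\vdash G$, then $G$ is provable in \ICTT\ from a finite subset of $P$, and so follows from $P$ in every standard model.
\end{thm}
\begin{proof}
The first claim is proved by induction on proofs, for all frames and models at once. All carriers are inhabited, so an environment can be extended to any new variables in a premiss. The propositional rules and cut follow from Definition~\ref{def:model} and persistence, and $\forall_L$ and $\exists_R$ from the substitution property. For $\forall_R$ and $\exists_L$, let $a\in M_\alpha(u)$ be the element to be considered. The restriction of $M$ to $\up u$ is a standard model, in which $a$ determines a global element. Reinterpret the fresh constant as this element and apply the induction hypothesis.

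For the second claim use Lemma~\ref{lem:repl}(2). Backchaining is derivable from the identity axiom, $\supset_L$, $\forall_L$ and $\wedge_L$, and the other rules for $\vdash$ are right rules of \ICTT.
\end{proof}

\section{Completeness}

Let $2^*$ be the tree of finite binary strings under the prefix order.

\begin{defn}
A \emph{skeleton} of a frame $W$ is a subset $B$ that is isomorphic to $2^*$ in the induced order. It is \emph{separated} if no two incomparable members of $B$ have a common upper bound in $W$.
\end{defn}

Fix a frame $W$, a skeleton $B$, which we identify with $2^*$, and a closed program $P_0$. Put $B_w=B\cap\up w$. Separation is not assumed until Section~\ref{sec:canonical}. The main case to keep in mind is $W=B$ and $P_0=\varnothing$.

\subsection{The Term Structure}

A \emph{context} is a pair $(X,Q)$, where $X$ is a finite set of variables and $Q$ is a finite program with $\fv(Q)\subseteq X$. A \emph{move} from $(X,Q)$ consists of a context $(X',Q')$ and a substitution $\gamma$ of positive terms over $X'$ for the variables in $X$, such that $Q\gamma\subseteq Q'$. For each context there are countably many moves. List them so that each occurs infinitely often.

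We label every $b\in B$ with a context $(X_b,Q_b)$ and a counter, and every edge with a substitution. The root has context $(\varnothing,\varnothing)$ and counter $0$. Suppose $b$ has counter $k$. Then $b0$ has the context of $b$ and counter $k+1$, and the edge to it carries the identity. The node $b1$ has counter $0$; its context and the substitution on the edge to it are those of the $k$th move from $(X_b,Q_b)$.

For $b\le b'$ let $\gamma_{bb'}$ be the composite substitution along the path. Put $P_b=P_0\cup Q_b$, so that $P_b\gamma_{bb'}\subseteq P_{b'}$. The nodes $b0^j1$ are pairwise incomparable, and $b0^j1$ realizes move number $k+j$. This proves the next lemma.

\begin{lem}\label{lem:moves}
For every $b\in B$ and every move from $(X_b,Q_b)$, with context $(X',Q')$ and substitution $\gamma$, there are incomparable $b',b''\in B_b$ with context $(X',Q')$ and $\gamma_{bb'}=\gamma_{bb''}=\gamma$.
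\end{lem}

\begin{defn}
$T_\alpha(w)$ is the set of families $(t_b)_{b\in B_w}$ of positive terms of type $\alpha$ such that $\fv(t_b)\subseteq X_b$, and $t_{b'}=t_b\gamma_{bb'}$ whenever $b\le b'$. Transition maps restrict the family.
\end{defn}

For $b\in B$ we identify $T_\alpha(b)$ with the set of positive terms of type $\alpha$ over $X_b$. Then $t|_b=t_b$, and the transition from $b$ to $b'$ is $\gamma_{bb'}$. Closed positive terms give global elements. Application is defined componentwise. So is $t\theta$, when $t$ is a positive term and $\theta$ sends its free variables to elements of $T$ at $w$. We shall use the following fact about terms:
\begin{equation}\label{eq:ext}
\text{if $r\,c=r'c$ for a constant $c$ occurring in neither $r$ nor $r'$, then $r=r'$.}
\end{equation}
To see this, replace $c$ by a new variable and use $\eta$.

\begin{lem}[Fullness]\label{lem:full}
For every $f\in(T_\alpha\Rightarrow T_\beta)(w)$ there is a unique $r\in T_{\alpha\to\beta}(w)$ with $f_u(a)=r|_u\,a$ for all $u\ge w$ and $a\in T_\alpha(u)$. Thus $T_{\alpha\to\beta}\cong T_\alpha\Rightarrow T_\beta$.
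\end{lem}
\begin{proof}
Uniqueness follows from \eqref{eq:ext} at each $b\in B_w$. For existence, let $b\in B_w$ and take a variable $x\notin X_b$ of type $\alpha$. By Lemma~\ref{lem:moves} there is $b'\in B_b$ with context $(X_b\cup\{x\},Q_b)$ such that $\gamma_{bb'}$ fixes $X_b$. Put $r_b=\lambda x.f_{b'}(x)$, a positive term over $X_b$.

Given $a\in T_\alpha(b)$, choose $b''\in B_{b'}$ with context $(X_b,Q_b)$ and $\gamma_{b'b''}=[a/x]$. Then $\gamma_{bb''}$ is the identity, so naturality gives the following equalities of terms:
\[
f_b(a)=f_{b''}(a)=f_{b'}(x)[a/x]=r_b\,a.
\]
Now let $b_1\le b_2$ in $B_w$. For every constant $c$ of type $\alpha$,
\[
r_{b_2}\,c=f_{b_2}(c)=f_{b_1}(c)\gamma_{b_1b_2}=(r_{b_1}\gamma_{b_1b_2})\,c .
\]
By \eqref{eq:ext}, the family $r=(r_b)$ belongs to $T_{\alpha\to\beta}(w)$. Finally, for $u\ge w$, $a\in T_\alpha(u)$ and $b\in B_u$, we have $f_u(a)|_b=f_b(a|_b)=r_b\,(a|_b)$.
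\end{proof}

For $t\in T_o(w)$ define
\[
\Prv(t)=\{u\ge w: P_b\vdash t|_b\text{ for all }b\in B_u\}.
\]
This is a natural map $T_o\to\Omega$, and $\Prv(\top)=\up w$. For $U\in\Omega(w)$ we have
\begin{equation}\label{eq:pr}
U\subseteq\Prv(t)\iff P_b\vdash t|_b\text{ for all }b\in U\cap B.
\end{equation}

\subsection{Trackings}

We next isolate what a model must satisfy for true goals to be derivable. The argument will be used twice, so we state it for fragments. A \emph{fragment} $\cL$ is a class of goals and program formulas, together with a class of \emph{$\cL$-types}. It must contain the components of its goals and the bodies of the clauses of its program formulas. All variables in its formulas, free or bound, must have $\cL$-types. The whole language, with all types, is a fragment.

Let $M$ be a standard model on $W$. Suppose that for each $\cL$-type $\alpha$ we have a persistent relation $\trk$ between $M_\alpha$ and $T_\alpha$. A \emph{match} at $w$ is a pair $(\rho,\theta)$, where $\rho$ is an environment at $w$, $\theta$ sends the same variables to elements of $T$ at $w$, and $\rho(x)\trk\theta(x)$ for each of them.

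\begin{defn}\label{def:track}
The relations $\trk$ form a \emph{tracking} of $M$ for $\cL$ if the following hold.
\begin{description}
\item[(T1)] For $b\in B$ and an $\cL$-type $\alpha$, every member of $M_\alpha(b)$ is related to some member of $T_\alpha(b)$, and conversely.
\item[(T2)] If $A$ is an atomic goal of $\cL$, $(\rho,\theta)$ is a match at $b\in B$, and $b\Vdash_\rho A$, then $P_b\vdash A\theta$.
\item[(T3)] Let $\forall\vec x(G\supset A)$ be a clause of a program formula of $\cL$, let $(\rho,\theta)$ be a match at $w\in W$, and let $\vec a$ be elements at $w$ of the types of $\vec x$. Suppose that
\[
P_b\vdash A\bigl(\theta|_b[\vec x\mapsto\vec s\,]\bigr)
\qquad\text{for all $b\in B_w$ and all $\vec s$ with $\vec a|_b\trk\vec s$.}
\]
Then $w\Vdash_{\rho[\vec x\mapsto\vec a]}A$.
\end{description}
\end{defn}

\begin{lem}[Truth lemma]\label{lem:truth}
Suppose $M$ has a tracking for $\cL$. Let $G$ be a goal and $D$ a program formula of $\cL$.
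\begin{enumerate}
\item If $(\rho,\theta)$ is a match at $b\in B$ and $b\Vdash_\rho G$, then $P_b\vdash G\theta$.
\item If $(\rho,\theta)$ is a match at $w\in W$ and $D(\theta|_b)\in P_b$ for all $b\in B_w$, then $w\Vdash_\rho D$.
\end{enumerate}
\end{lem}
\begin{proof}
We use simultaneous induction on the size of $G$ and $D$, for all matches. The size of $G\theta$ plays no role. We begin with (1). The case of $\top$ is trivial, atoms are covered by (T2), and the cases of $\wedge$ and $\vee$ follow at once from the induction hypothesis.

\case{existential goal}
If $b\Vdash_\rho\exists x.G$, then $b\Vdash_{\rho[x\mapsto a]}G$ for some $a$ at $b$. By (T1), $a\trk s$ for a positive term $s$. The induction hypothesis gives $P_b\vdash G(\theta[x\mapsto s])$. Hence $P_b\vdash(\exists x.G)\theta$.

\case{universal goal}
Suppose $b\Vdash_\rho\forall x.G$. Choose a constant $c$ absent from $P_b$ and $(\forall x.G)\theta$. Instantiating $x$ by $\me c$ gives $b\Vdash_\rho G[c/x]$. This goal is smaller than $\forall x.G$, so $P_b\vdash G[c/x]\theta$. Hence $P_b\vdash(\forall x.G)\theta$.

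\case{implicational goal}
Suppose $b\Vdash_\rho D\supset G$. By Lemma~\ref{lem:moves} there is $b'\in B_b$ with context $(X_b,Q_b\cup\{D\theta\})$ such that $\gamma_{bb'}$ is the identity. For $b''\in B_{b'}$ we have $D(\theta|_{b''})=D\theta\gamma_{b'b''}\in P_{b''}$. By (2) for $D$, the world $b'$ forces $D$ under $\rho|_{b'}$, and so it forces $G$. By (1) for $G$ we get $P_b\cup\{D\theta\}\vdash G\theta$. Hence $P_b\vdash(D\supset G)\theta$.

\case{program formula}
Universal quantification distributes over conjunction, so for (2) it suffices to show that $w$ forces each clause $\forall\vec x(G\supset A)$ of $D$. Its body $G$ is $\top$ or is smaller than $D$. Let $u\ge w$, let $\vec a$ be elements at $u$, put $\rho'=\rho|_u[\vec x\mapsto\vec a]$, and suppose $u\Vdash_{\rho'}G$.

Let $b\in B_u$ and $\vec a|_b\trk\vec s$, and put $\theta'=\theta|_b[\vec x\mapsto\vec s\,]$. Then $(\rho'|_b,\theta')$ is a match, and $b$ forces $G$ under $\rho'|_b$. By (1), $P_b\vdash G\theta'$. Since $D(\theta|_b)\in P_b$, we have $(G\supset A)\theta'\in[P_b]$, and backchaining gives $P_b\vdash A\theta'$. Now (T3), applied at $u$, gives $u\Vdash_{\rho'}A$.
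\end{proof}

\begin{lem}\label{lem:worlds}
Suppose $M$ has a tracking for $\cL$. Let $(X,Q)$ be a context such that the variables in $X$ have $\cL$-types and $P_0\cup Q$ consists of program formulas of $\cL$. Then there are $b\in B$ and $\rho$ such that $b\Vdash_\rho P_0\cup Q$ and, for every goal $G$ of $\cL$ with $\fv(G)\subseteq X$,
\[
b\Vdash_\rho G\iff P_0\cup Q\vdash G.
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:moves}, applied at the root, gives a node $b$ with context $(X,Q)$. Let $\theta$ be the identity on $X$, and use (T1) to choose $\rho(x)\trk x$ for $x\in X$. Lemma~\ref{lem:truth}(2) gives $b\Vdash_\rho P_b$. The forward implication is Lemma~\ref{lem:truth}(1), and the converse is Theorem~\ref{thm:sound}.
\end{proof}

\subsection{The Canonical Standard Model}\label{sec:canonical}

Assume now that $B$ is separated. Put $M_\delta=T_\delta$ for each base type $\delta\ne o$, and
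\[
M_o(w)=\{(t,U)\in T_o(w)\times\Omega(w):U\subseteq\Prv(t)\},\qquad
M_{\alpha\to\beta}=M_\alpha\Rightarrow M_\beta.
\]
Let $\nu(t,U)=U$. It has the natural right inverse $U\mapsto(\top,U)$.

Before interpreting the constants we show that every element of this full hierarchy determines a term. Define a persistent equivalence relation $\sim$ on each $M_\alpha$, meaning that two elements differ only in truth values. At base types other than $o$ it is equality. At $o$ it is equality of first components. For functions at $w$, put $f\sim f'$ if $f\,a\sim f'a$ for all $u\ge w$ and all arguments $a$ at $u$.

\begin{lem}[Indifference]\label{lem:indiff}
If $g\in(M_\alpha\Rightarrow T_\beta)(w)$ and $a\sim a'$ in $M_\alpha(w)$, then $g\,a=g\,a'$.
\end{lem}
\begin{proof}
Elements of $T_\beta(w)$ are determined by their restrictions to $B_w$, so we may assume $w=b\in B$. Lemma~\ref{lem:moves}, applied to the identity move, gives incomparable $b',b''\in B_b$ such that $\gamma_{bb'}$ and $\gamma_{bb''}$ are the identity. By separation, $V=\up b'$ and $V'=\up b''$ are disjoint.

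For equivalent elements $m\sim m'$ at any world, define an element $m\star m'$ at that world by induction on the type:
\begin{align*}
m\star m'&=m &&\text{at base types other than }o,\\
(t,U)\star(t,U')&=\bigl(t,(U\cap V)\cup(U'\cap V')\bigr)&&\text{at type }o,\\
(f\star f')_u(n)&=f_u(n)\star f'_u(n)&&\text{at function types.}
\end{align*}
The set in the second line is upward closed and contained in $\Prv(t)$. In the same induction one sees that $\star$ commutes with transition maps, so the family in the third line is natural. Moreover $m\star m'=m$ at worlds of $V$, and $m\star m'=m'$ at worlds of $V'$. At type $o$ this holds because $V$ and $V'$ are disjoint and upward closed, and it passes pointwise to function types.

Put $m=a\star a'$. Then $m|_{b'}=a|_{b'}$, so $(g\,m)|_{b'}=(g\,a)|_{b'}$. Since $\gamma_{bb'}$ is the identity, $g\,m=g\,a$. The same argument at $b''$ gives $g\,m=g\,a'$.
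\end{proof}

\begin{lem}[Every element is tracked]\label{lem:trace}
There are natural maps $\tau:M_\alpha\to T_\alpha$ and $\sigma:T_\alpha\to M_\alpha$ at all types, with $\tau(t,U)=t$ and $\sigma(t)=(t,\Prv(t))$ at type $o$, such that
\[
\text{\textup{(a)} }\tau\sigma t=t,\qquad
\text{\textup{(b)} }\sigma\tau a\sim a,\qquad
\text{\textup{(c)} }(\sigma r)\,a=\sigma(r\,(\tau a)),\qquad
\text{\textup{(d)} }\tau(f\,a)=(\tau f)(\tau a).
\]
\end{lem}
\begin{proof}
We use induction on types. At base types other than $o$ both maps are the identity, and at $o$ they are as stated. Then (a) and (b) are clear.

At type $\alpha\to\beta$ and world $w$, define $(\sigma r)_u(a)=\sigma(r|_u\,(\tau a))$, so that (c) holds. For $f\in M_{\alpha\to\beta}(w)$, the maps $s\mapsto\tau(f_u(\sigma s))$ form an element of $(T_\alpha\Rightarrow T_\beta)(w)$. By Lemma~\ref{lem:full} there is a unique $\tau f\in T_{\alpha\to\beta}(w)$ with
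\begin{equation}\label{eq:tau}
(\tau f)|_u\,s=\tau(f_u(\sigma s))\qquad(u\ge w,\ s\in T_\alpha(u)).
\end{equation}
The map $\sigma$ is clearly natural, and $\tau$ is natural by uniqueness.

For (a), the induction hypothesis gives $(\tau\sigma r)|_u\,s=\tau\sigma(r|_u\,(\tau\sigma s))=r|_u\,s$. So $\tau\sigma r=r$ by uniqueness.

For (d), apply Lemma~\ref{lem:indiff} to $g=\tau\circ f$ and to the pair $a\sim\sigma\tau a$, given by (b) at $\alpha$. Together with \eqref{eq:tau} this yields
\[
\tau(f\,a)=\tau(f(\sigma\tau a))=(\tau f)(\tau a).
\]

For (b), let $a$ be an argument at $u\ge w$. By (c), by (d) for $f|_u$, and by (b) at $\beta$,
\[
(\sigma\tau f)_u(a)=\sigma\bigl((\tau f)|_u\,(\tau a)\bigr)=\sigma\tau(f_u(a))\sim f_u(a).\qedhere
\]
\end{proof}

Interpret each non-logical constant $c$ by $\sigma c$. Interpret the logical constants, at a world $w$, by the curried forms of the following natural operations:
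\begin{gather*}
\top=(\top,\up w),\qquad\bot=(\top,\varnothing),\qquad (s,U)\supset(t,V)=(\top,U\to V),\\
(s,U)\wedge(t,V)=(s\wedge t,U\cap V),\qquad (s,U)\vee(t,V)=(s\vee t,U\cup V),\\
\Sigma f=(\Sigma(\tau f),U^\exists_f),\qquad \Pi f=(\Pi(\tau f),U^\forall_f).
\end{gather*}
Here $U^\exists_f$ and $U^\forall_f$ are the right-hand sides of \eqref{eq:sigma} and \eqref{eq:pi}. Under the convention that $\Pi$ is not positive, put $\Pi f=(\top,U^\forall_f)$ instead.

\begin{lem}\label{lem:model}
These data form a standard model $M$. For every positive term $t$ and every environment $\rho$ we have $\tau(\me t\rho)=t\theta$, where $\theta=\tau\circ\rho$.
\end{lem}
\begin{proof}
The equations of Definition~\ref{def:model} hold by construction, once we know that the displayed pairs belong to $M_o$. This is trivial when the first component is $\top$. In the other cases we use \eqref{eq:pr}, and let $b\in B$ lie in the second component. For $\wedge$ and $\vee$ apply the corresponding rules of $\vdash$.

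For the quantifiers put $r=(\tau f)|_b$. By Lemma~\ref{lem:trace}(d), the first component of $f_b(a)$ is $r\,(\tau a)$. Hence $b\Vdash f_b(a)$ implies $P_b\vdash r\,(\tau a)$. If $b\in U^\exists_f$, this applies to some $a$, and so $P_b\vdash\Sigma r$. If $b\in U^\forall_f$, it applies to $a=\sigma c$ with $c$ absent from $P_b$ and $r$. Then $P_b\vdash r\,c$, and so $P_b\vdash\Pi r$.

The second claim is proved by induction on $t$. Variables are immediate. Non-logical constants and applications are covered by Lemma~\ref{lem:trace}(a) and (d). For a positive logical constant $k$ of arity $n$, the definitions give, at every world,
\[
(\tau\me k)\,s_1\cdots s_n=\tau\bigl(\me k(\sigma s_1)\cdots(\sigma s_n)\bigr)=k\,s_1\cdots s_n .
\]
So $\tau\me k=k$ by \eqref{eq:ext}. For an abstraction, \eqref{eq:tau} and the induction hypothesis give
\[
\tau(\me{\lambda x.t}\rho)|_u\,s=\tau\bigl(\me t(\rho|_u[x\mapsto\sigma s])\bigr)
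=t(\theta|_u[x\mapsto s])=((\lambda x.t)\theta)|_u\,s,
\]
and we conclude by the uniqueness in Lemma~\ref{lem:full}.
\end{proof}

\begin{thm}[Canonical model]\label{thm:canonical}
Let $W$ be a frame with a separated skeleton, for instance $2^*$, and let $P_0$ be a closed program. There is a standard model $M$ on $W$ with the following property. For every context $(X,Q)$ there are a world $b$ and an environment $\rho$ such that $b\Vdash_\rho P_0\cup Q$ and, for all goals $G$ with $\fv(G)\subseteq X$,
\[
b\Vdash_\rho G\iff P_0\cup Q\vdash G.
\]
\end{thm}
\begin{proof}
Take the model just constructed, and put $a\trk t$ if $\tau a=t$. By Lemma~\ref{lem:worlds} it suffices to show that this is a tracking for the whole language. It is persistent because $\tau$ is natural. Condition (T1) holds because $a\trk\tau a$ and $\sigma t\trk t$.

For (T2), an atom $A$ is a positive term, so $\me A\rho=(A\theta,U)$ with $U\subseteq\Prv(A\theta)$ by Lemma~\ref{lem:model}. If $b\in U$, then $P_b\vdash A\theta$.

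For (T3), write $A=p\,t_1\cdots t_n$ with $p$ a constant. Put $\rho'=\rho[\vec x\mapsto\vec a]$ and $\theta'=\tau\circ\rho'$. Lemmas~\ref{lem:trace}(c) and~\ref{lem:model} give
\[
\me A\rho'=(\sigma p)(\me{t_1}\rho')\cdots(\me{t_n}\rho')=\sigma(A\theta')=(A\theta',\Prv(A\theta')).
\]
The hypothesis of (T3), taken with $\vec s=\tau(\vec a|_b)$, says that $w\in\Prv(A\theta')$.
\end{proof}

\begin{cor}[Completeness]\label{cor:complete}
Let $W$ have a separated skeleton, and let the program $P$ and the goal $G$ have level at most $i$. The following are equivalent.
\begin{enumerate}
\item $\st iPG$ has a successful resolution with the identity as computed answer.
\item $G$ is provable in \ICTT, with cut, from a finite subset of $P$.
\item $G$ follows from $P$ in every standard model.
\item $G$ follows from $P$ in every standard model on $W$.
\end{enumerate}
For finite programs, one standard model on $W$, independent of $P$ and $G$, suffices in \textup{(4)}.
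\end{cor}
\begin{proof}
Lemma~\ref{lem:res} and Theorem~\ref{thm:sound} give $(1)\Rightarrow(2)\Rightarrow(3)$, and $(3)\Rightarrow(4)$ is trivial. Assume (4). Write $P=P_0\cup Q$ with $P_0$ closed and $Q$ finite, and let $X=\fv(Q)\cup\fv(G)$. The world given by Theorem~\ref{thm:canonical} forces $P$, hence $G$. So $P\vdash G$, and Lemma~\ref{lem:res} gives (1). For finite $P$ we may always take $P_0=\varnothing$.
\end{proof}

Lemma~\ref{lem:repl}(2) and the form of the rule for $\exists$ now give the following.

\begin{cor}
If $G$ follows from a program $P$ in all standard models, then it follows in all of them from one finite subset of $P$. If $\exists x.G$ follows from $P$ in all standard models, then $P\vdash G[t/x]$ for some positive term $t$.
\end{cor}

\begin{rem}[Uniform algebras and uniformity]
The least fixed point of \cite[Section~4]{ADL} is shown there to be the two-valued valuation that records successful resolution. Take $P_0=\varnothing$, and for a finite closed program $Q$ let $b_Q$ be the world given by Theorem~\ref{thm:canonical}. On closed pairs, the valuation that records success is then the relation $b_Q\Vdash G$. It is thus a restriction of forcing in one standard model of the whole logic. In particular
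\[
b_Q\Vdash D\supset G\iff b_{Q\cup\{D\}}\Vdash G,
\]
so at these worlds Heyting implication agrees with enlargement of the program. The implication $(2)\Rightarrow(1)$ above is the known completeness of uniform proofs \cite{uniform}, which is proved semantically in \cite{LN}. Our argument uses neither that theorem nor cut elimination. It applies equally to any extension of \ICTT\ that is sound for standard models, including infinitary ones.
\end{rem}

\section{Some Other Classes of Models}

\subsection{Truth-Functional Models}

Wadge \cite{wadge} observed that higher-order Horn programs have an extensional reading if their heads do not inspect predicates. We impose his restriction on HOHH, keeping hypothetical goals, universal goals and higher-order data.

A \emph{data type} is a type in which $o$ does not occur. A \emph{relational type} has the form $\alpha_1\to\dots\to\alpha_n\to o$, where $n\ge0$ and each $\alpha_j$ is a data type or a relational type. Types of these two kinds are \emph{admissible}.

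\begin{defn}
A goal or program formula is \emph{definitional} if all its subterms have admissible types and, recursively, the following holds.
\begin{itemize}
\item For a goal: its components, if any, are definitional.
\item For a program formula: in each of its clauses $\forall\vec x(G\supset p\,t_1\cdots t_n)$ the body $G$ is definitional, and the arguments $t_j$ of relational type are distinct variables among $\vec x$.
\end{itemize}
A program is definitional if all its members are.
\end{defn}

This is a fragment, with the admissible types as its $\cL$-types. It contains all first-order hereditary Harrop formulas, and also the pair \eqref{eq:swap}. So resolution is not complete on it for classical standard models.

\begin{thm}\label{thm:ext}
Let $W$ have a skeleton, not necessarily separated, and let $P$ and $G$ be definitional. Then $P\vdash G$ if and only if $G$ follows from $P$ in every truth-functional standard model on $W$.
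\end{thm}

The proof uses a logical relation that is an inequality at type $o$, as does the quasi-monotonicity argument of \cite{OW}. Here it relates elements to terms.

\begin{proof}
One direction is soundness. For the other, write $P=P_0\cup Q$ with $P_0$ closed and $Q$ finite. By Lemma~\ref{lem:worlds} it suffices to construct a truth-functional standard model $E$ with a tracking for the definitional fragment.

Let $E_\delta=T_\delta$ at base types other than $o$, let $E_o=\Omega$, and take full function spaces. Definition~\ref{def:model} determines the logical constants. By Lemma~\ref{lem:full} we may identify $E_\delta$ with $T_\delta$ at every data type, compatibly with application. At data types let $\trk$ be equality. At a relational type and a world $w$, put $f\trk r$ if
\[
b\Vdash f\,\vec a\ \text{ implies }\ P_b\vdash r|_b\,\vec s
\qquad\text{for all $b\in B_w$ and all $\vec a\trk\vec s$ at $b$.}
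\]
These relations are persistent.

For $r$ of relational type in $T$ at $w$, let $r^\sharp$ be the element of $E$ at $w$ whose value on arguments $\vec a$ at $u\ge w$ is
\[
\{v\ge u: P_b\vdash r|_b\,\vec s\ \text{ whenever $b\in B_v$ and $\vec a|_b\trk\vec s$}\}.
\]
This set is upward closed and depends naturally on $r$ and $\vec a$. Clearly $r^\sharp\trk r$. Interpret a constant $p$ of relational type by $p^\sharp$, and a constant of data type by itself. Interpret the other constants arbitrarily; every $E_\alpha$ has a global element, as one sees using constant functions.

\case{condition (T1)}
This is trivial at data types. At relational types we have $f\trk\lambda\vec x.\top$ for every $f$, and $r^\sharp\trk r$ for every $r$.

\case{condition (T2)}
We show more generally that
\begin{equation}\label{eq:fund}
\me t\rho\trk t\theta
\end{equation}
for every match $(\rho,\theta)$ at a node of $B$ and every positive $t$ whose subterms have admissible types. At type $o$ this gives (T2).

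We use induction on $t$. Variables and non-logical constants are immediate. The constants $\top$, $\wedge$ and $\vee$ are related to themselves by the corresponding rules of $\vdash$. For the quantifiers let $f\trk r$ at $b\in B$. If $b\Vdash\Sigma f$, take a witness $a$ and, by (T1), a term $s$ with $a\trk s$. Then $P_b\vdash r\,s$, so $P_b\vdash\Sigma r$. If $b\Vdash\Pi f$, take $c$ absent from $P_b$ and $r$. Since $\me c\trk c$, we have $P_b\vdash r\,c$, so $P_b\vdash\Pi r$.

Application preserves $\trk$. For a function of data type this is the identification above, and for one of relational type it follows from the definition and persistence. For an abstraction at $b$, the induction hypothesis gives
\[
(\me{\lambda x.t}\rho)\,a\ \trk\ ((\lambda x.t)\theta)|_{b'}\,s
\qquad\text{for all $b'\in B_b$ and $a\trk s$ at $b'$.}
\]
This implies \eqref{eq:fund}, by definition at a relational type and by \eqref{eq:ext} at a data type.

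\case{condition (T3)}
Write $A=p\,t_1\cdots t_n$ and $\rho'=\rho[\vec x\mapsto\vec a]$. By the definition of $p^\sharp$ we must show that $P_b\vdash p\,r_1\cdots r_n$ whenever $b\in B_w$ and $(\me{t_j}\rho')|_b\trk r_j$ for all $j$.

If $t_j$ has relational type, it is some variable $x_k$, and we put $s_k=r_j$. These choices do not conflict, because the variables are distinct. Choose the remaining $s_k$ by (T1), so that $\vec a|_b\trk\vec s$. Put $\theta'=\theta|_b[\vec x\mapsto\vec s\,]$. Then $t_j\theta'=r_j$ for every $j$. At relational types this holds by construction, and at data types both sides equal $(\me{t_j}\rho')|_b$ by \eqref{eq:fund}. Thus $A\theta'=p\,r_1\cdots r_n$, which is derivable from $P_b$ by the hypothesis of (T3).
\end{proof}

\subsection{The Frames that Give Completeness}

One first-order query detects the absence of a skeleton. With constants $p$ of type $\iota\to o$ and $q$ of type $o$, let
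\[
\Delta\ =\ \Bigl(\forall x\,\bigl((p\,x\supset q)\vee((p\,x\supset q)\supset q)\bigr)\Bigr)\supset q.
\]
This is a definitional program formula. Its body is the law of weak excluded middle, with $q$ in place of falsity.

\begin{lem}\label{lem:delta}
We have $\{\Delta\}\nvdash q$. If $W$ has no skeleton, then $q$ follows from $\Delta$ in every standard model on $W$.
\end{lem}
\begin{proof}
Consider the programs
\[
\{\Delta\}\cup\{p\,c:c\in C\}\cup\{p\,c\supset q:c\in C'\},
\]
where $C$ and $C'$ are disjoint finite sets of constants. Suppose one of them derives $q$, and take such a derivation of least height. It cannot end by backchaining on $p\,c\supset q$, since $p\,c$ is not derivable for $c\in C'$. So it ends by backchaining on $\Delta$. The steps above this introduce a fresh constant $c$, choose a disjunct, and add $p\,c$ or $p\,c\supset q$ to the program. This leaves a lower derivation of $q$ from a program of the same form, a contradiction.

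Now suppose $w\Vdash\Delta$ and $w\nVdash q$ in a model on $W$. Let $K=\{u\ge w:u\nVdash q\}$. A world $u\in K$ does not force the body of $\Delta$. So there are $v\ge u$ and an element $a$ at $v$ for which $v$ forces neither disjunct. Hence there are $u_0,u_1\in K$ above $v$ with $u_0\Vdash p\,a$ and $u_1\Vdash p\,a\supset q$. They have no common upper bound in $K$.

Iterating from $w$, we obtain a monotone family $(u_s)_{s\in2^*}$ in $K$ such that $u_s$ and $u_t$ have no common upper bound in $K$ when $s$ and $t$ are incomparable. If $s$ is not a prefix of $t$, then some extension $t'$ of $t$ is incomparable with $s$. In that case $u_s\le u_t$ is impossible, since $u_{t'}$ would be a common upper bound of $u_s$ and $u_{t'}$. So the $u_s$ form a skeleton.
\end{proof}

Call a frame \emph{tree-like} if no two incomparable worlds have a common upper bound.

\begin{thm}\label{thm:frames}
Let $W$ be a frame.
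\begin{enumerate}
\item If $W$ is tree-like, resolution on all of HOHH is complete for the standard models on $W$ if and only if $2^*$ order-embeds in $W$.
\item For arbitrary $W$, resolution on definitional programs and goals is complete for the truth-functional standard models on $W$ if and only if $2^*$ order-embeds in $W$.
\end{enumerate}
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{lem:delta}. Every skeleton of a tree-like frame is separated, so sufficiency is given by Corollary~\ref{cor:complete} and Theorem~\ref{thm:ext}.
\end{proof}

\begin{expl}
Part (1) does not extend to all frames. Consider the program $\{p\,c,\ q\,d\}$ of \eqref{eq:swap} and the goal
\[
\exists F_{o\to\iota}\,\exists X_o\,\bigl(p\,(F\,\top)\wedge q\,(F X)\bigr).
\]
It fails, since $F\,\top=c$ forces $F=\lambda x.c$. But on a directed frame, the map that sends $m$ to $\me c$ if $\nu(m)\ne\varnothing$, and to $\me d$ otherwise, is natural. With $X=\bot$ it witnesses the goal. So completeness fails on every directed frame, including $2^*$ with a top added. We do not know an exact criterion for all of HOHH on arbitrary posets.
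\end{expl}

\begin{expl}
Non-injective transitions are also needed. If those of $M_\iota$ are injective, the map that sends $\me c$ to $\me d$ and everything else to $\me c$ is natural. It witnesses the failing goal of \eqref{eq:swap}.
\end{expl}

\subsection{Limits of Standard Completeness}

We finish by showing that rigid heads, positive arguments and intensional propositions are each needed, whatever effective proof procedure is used.

\begin{thm}\label{thm:hard}
Fix any nonempty class of frames. The problem whether a closed goal follows from a finite closed program in all standard models on these frames is $\Pi^0_2$-hard, and so not recursively enumerable, after any one of the following changes:
\begin{enumerate}
\item heads of program formulas may be flexible;
\item arguments of atoms may be arbitrary terms;
\item only truth-functional models are considered.
\end{enumerate}
\end{thm}
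\begin{proof}
Every recursively enumerable relation is, on numerals, the extension of a predicate in the least Herbrand model of a finite first-order Horn program with function symbols $\mathsf 0$ and $\mathsf s$ \cite[\S9]{lloyd}. Choose such a program $H$ for which $\mathsf{halt}\ \bar e\ \bar n$ is in the least model exactly when Turing machine $e$ halts on input $n$. The set of $e$ that halt on all inputs, called \emph{total}, is $\Pi^0_2$-complete. Put
\begin{align*}
\mathit{Ind}&=\forall R\,\forall x\,\bigl((R\,\mathsf 0\wedge\forall y\,(R\,y\supset R\,(\mathsf s\,y)))\supset R\,x\bigr),\\
\varphi_e&=\bigl(\textstyle\bigwedge H\wedge\mathit{Ind}\bigr)\supset\forall x.\,\mathsf{halt}\ \bar e\ x .
\end{align*}

If $e$ is total, then $\varphi_e$ is forced everywhere in every standard model. Indeed, being the value of a numeral is a persistent property of elements of $M_\iota$. By comprehension it is the extension of some $R$, which satisfies the premisses of $\mathit{Ind}$. So at and above a world forcing $\mathit{Ind}$, every element of $M_\iota$ is the value of a numeral. If that world also forces $H$, it forces every $\mathsf{halt}\ \bar e\ \bar n$ by soundness.

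For the converse, take a frame in the class. Let $N$ be a truth-functional standard model on it in which $N_\iota$ is the constant Kripke set $\mathbb N$, and the symbols of $H$ are interpreted at every world as in the least Herbrand model. Then $H$ and $\mathit{Ind}$ are forced everywhere. So if $\varphi_e$ is forced anywhere in $N$, then $e$ is total. Constants not in $\varphi_e$ may be interpreted as we please.

It now suffices to give, in each case, a program and a goal that express the validity of $\varphi_e$.

\case{flexible heads}
Take the program $H\cup\{\mathit{Ind}\}$ and the goal $\forall x.\,\mathsf{halt}\ \bar e\ x$.

\case{arbitrary arguments}
Take the program $\{r\,\varphi_e\}$, with $r$ a new constant, and the goal $\exists X(r\,X\wedge X)$. If $e$ is total, then $\varphi_e$ is a witness. Conversely, interpret $r$ in $N$ as $\lambda X.(X\supset\varphi_e)$. Then the program is forced, and the goal implies $\varphi_e$.

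\case{truth-functional models}
Obtain the flexible atom $\psi_e$ from $\varphi_e$ by replacing $\supset$ with a variable $I$, and $\Pi_\alpha$ with a variable $J_\alpha$ for $\alpha\in\{\iota,\iota\to o\}$. Consider these equations between positive terms:
\begin{align*}
\lambda y.\,I\,\top\,y&=\lambda y.\,y, & \lambda x\lambda y.\,I\,(x\wedge y)\,y&=\lambda x\lambda y.\,\top,\\
J_\alpha(\lambda x.\top)&=\top, & \lambda R\lambda x.\,(J_\alpha R\wedge R\,x)&=\lambda R\lambda x.\,J_\alpha R.
\end{align*}
In a truth-functional standard model, $\me\supset$ and $\me{\Pi_\alpha}$ satisfy them. They are also the only solutions, at any world $w$, as we now check at an arbitrary $u\ge w$.

Let $U,V\in\Omega(u)$. If $u\Vdash I\,U\,V$ and $v\in U$, then $U|_v=\top$, so $v\in V$ by the first equation. If $U\subseteq V$, then $U=U\wedge V$, so $u\Vdash I\,U\,V$ by the second. If $R\,a$ is forced for all arguments $a$ at all worlds $v\ge u$, then $R=\lambda x.\top$, so $u\Vdash J_\alpha R$ by the third. The fourth gives the converse.

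Write each equation $s=t$ of type $\beta$ as an atom $\mathsf{eq}_\beta\,s\,t$, and let $C$ be the conjunction of these atoms. Take as program the formulas $\forall x.\,\mathsf{eq}_\beta\,x\,x$ for the types involved, and as goal
\[
\exists I\,\exists J_\iota\,\exists J_{\iota\to o}\,(C\wedge\psi_e).
\]
Both belong to HOHH. If $e$ is total, the true connectives witness the goal in every truth-functional model of the program. Conversely, interpret each $\mathsf{eq}_\beta$ in $N$ as equality. Then the program is forced, and the goal implies $\varphi_e$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The Resolution Rules}

We recall RES(t) from \cite[Section~2.5]{ADL}. A \emph{state} $\st iPG$ consists of a number $i$, and a program and goal of level at most $i$. A substitution is \emph{legal} if it sends each variable of level $j$ to a term of level at most $j$. A step selects one state $\st iPG$ in a finite vector of states and rewrites it as follows.
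\begin{description}
\item[null] If $G=\top$, delete the state.
\item[true] If $G$ is an atom and $G\theta=\top$ with $\theta$ legal, pass to $\st i{P\theta}\top$.
\item[backchain] Let $G$ be a rigid atom and $\forall\vec x(G'\supset A)\in\elab(P)$. Let $\delta$ rename $\vec x$ to fresh variables of level at most $i$, and let $\theta$ be legal with $G\theta=A\delta\theta$. Pass to $\st i{P\theta}{G'\delta\theta}$.
\item[and] If $G=G_1\wedge G_2$, pass to the two states $\st iP{G_1}$ and $\st iP{G_2}$.
\item[or] If $G=G_1\vee G_2$, pass to one of those two states.
\item[instance] If $G=\exists x.G'$, pass to $\st iP{G'[t/x]}$, with $t$ positive and of level at most $i$.
\item[augment] If $G=D\supset G'$, pass to $\st i{P\cup\{D\}}{G'}$.
\item[generic] If $G=\forall x.G'$, pass to $\st{i+1}P{G'[c/x]}$, with $c$ a fresh constant of level $i+1$.
\end{description}
In \textbf{true} and \textbf{backchain}, $\theta$ is also applied to the other states. The remaining steps carry the identity substitution. \emph{Fresh} means not occurring earlier in the resolution. The rule \textbf{axiom} of \cite{ADL}, for clauses without a body, appears here as \textbf{backchain} followed by \textbf{null}. A resolution is \emph{successful} if it ends in the empty vector. Its \emph{computed answer} is the composite of its substitutions, restricted to the free variables of the initial vector.

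\subsection{Equivalence with Goal-Directed Derivations}

\begin{proof}[Proof of Lemma~\ref{lem:res}(1)]
Let $\eta$ be the unrestricted composite of the substitutions in a successful resolution. It is legal. We show by induction on length that $P\eta\vdash G\eta$ for every state $\st iPG$ of the initial vector. For states not selected in the first step this is the induction hypothesis. Consider the selected state.

For \textbf{null} and \textbf{true} we have $G\eta=\top$. For \textbf{backchain}, the induction hypothesis gives $P\eta\vdash G'\delta\eta$. Also $(G'\supset A)\delta\eta\in[P\eta]$ by \eqref{eq:inst}, and $A\delta\eta=G\eta$, so $P\eta\vdash G\eta$. For \textbf{generic}, $P\eta$ and $G\eta$ have level at most $i$ and so do not contain $c$. Thus the rule for $\forall$ applies. Each remaining step corresponds directly to a rule of $\vdash$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}(2)]
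Consider a resolution that starts from one state, of index $i_0$. Only finitely many free variables, and finitely many constants of level above $i_0$, occur in it. So fresh symbols are always available. Suppose its last vector contains a state $\st iPG$ with $P\vdash G$. We show by induction on the height of this derivation that the resolution can be extended so as to remove that state, binding only variables that are fresh when bound. The other states are then unchanged, and the lemma follows.

The rules for $\top$, $\wedge$, $\vee$ and $\supset$ are matched by \textbf{null}, \textbf{and}, \textbf{or} and \textbf{augment}. For $\wedge$ we remove the two new states in turn. For $\forall$, use Lemma~\ref{lem:repl}(1) to change the constant in the premiss to a fresh one of level $i+1$, and apply \textbf{generic}.

The rule for $\exists$ and backchaining involve positive terms $\vec t$. Let $\xi$ send every constant and free variable of level above $i$ in $\vec t$ to a constant of level $0$ and the same type. It fixes $P$ and $G$. By Lemma~\ref{lem:repl}(1) we may replace $\vec t$ by $\vec t\xi$ without increasing the height of the premiss. So we may assume that $\vec t$ has level at most $i$.

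For $\exists$ we can now apply \textbf{instance}. For backchaining, we have a clause $\forall\vec x(G'\supset A)$ with $G=A[\vec t/\vec x]$. Take fresh variables $\vec y$ of level $i$ that do not occur in $\vec t$, and put $\delta=[\vec y/\vec x]$ and $\theta=[\vec t/\vec y\,]$. Then $\theta$ is legal and $G\theta=G=A\delta\theta$. The step \textbf{backchain} leads to $\st iP{G'[\vec t/\vec x]}$, to which the induction hypothesis applies.
\end{proof}

\end{document}
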